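\documentclass[11pt]{article}
\usepackage{a4wide,amsmath,amssymb,xspace}
\newcommand{\AW}{\textbf{AW}\xspace}
\newcommand{\Ly}{\mathbf{L}}
\newcommand{\TA}{T_{\mathrm{AW}}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\tr}{\operatorname{trace}}
\newcommand{\done}{\hfill\rule{7pt}{7pt}\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\begin{document}
\title{\LARGE\bfseries Optimal symmetric rendezvous on an oriented $K_3$\\
when the first 4, 6 or 8 steps are free}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Weber proved that in symmetric rendezvous search on $K_3$ the
Anderson--Weber strategy minimizes the expectation of every increasing
concave function of the meeting time $T$. He also noticed that it does
not minimize $P(T>4)$. We determine how much better one can do in the
model of his proof, in which the players share a notion of clockwise.
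For each of $k=4,6,8$ we give one strategy that minimizes the
expectation of every nondecreasing concave function of $(T-k)^+$. The
least values of $P(T>k)$ are $\frac1{10},\frac1{35},\frac1{126}$, and
those of $E(T-k)^+$ are $\frac14,\frac1{14},\frac5{252}$. Weber's
theorem is the case $k=0$ of the same result. For $k=4$ we show that
his semidefinite method cannot reach the bound $\frac1{10}$, and that
the optimum is unattainable without a common clockwise. Finally, with
or without a common clockwise, the Anderson--Weber strategy minimizes
$E\beta^T$ for $1<\beta\le1.025$, but not for $1.43\le\beta<\sqrt3$.
\end{abstract}

\section{Symmetric rendezvous search on $K_3$ with free steps}

Two players start at different vertices of the triangle $K_3$. At each
of the steps $1,2,\ldots$ each occupies a vertex of his choice, and $T$
is the first step at which they occupy the same one. They have no
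shared names for the vertices, and must independently follow the same
randomized strategy. We call the game \emph{oriented} if they agree on
which way round the triangle is clockwise, and \emph{unoriented}
otherwise. An orientation can be ignored, so lower bounds for the
oriented game hold for both.

The problem goes back to Alpern (1976). In the strategy \AW of Anderson
and Weber (1990), time is divided into blocks of two steps. In each
block a player waits at his starting vertex, tours the other two
vertices in one order, or tours them in the other order, each with
probability $\frac13$. The resulting meeting time $\TA$ has
\begin{equation}
P(\TA>2j)=3^{-j},\qquad P(\TA>2j+1)=\tfrac23\,3^{-j},\qquad E\TA=\tfrac52.
\label{aw}
\end{equation}
Working in the oriented game, Weber (2012) proved that \AW minimizes
$E\min\{T,j\}$ for every $j$. Equivalently, it minimizes $Eg(T)$ for
every nondecreasing concave $g$. He pointed out that this does not
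extend to all nondecreasing $g$, since some strategy has
$P(T>4)=\frac1{10}$, against $\frac19$ for \AW. His paper does not say
whether $\frac1{10}$ can be improved, or what players should do if only
late meetings are costly.

Later work on complete graphs has mostly concerned more locations. Fan
(2009) improved on \AW for $K_4$ with a common clockwise, Weber (2009)
did so without one, and Cembrano, Fischer and Klimm (2026) did so for
every $K_n$ with $n\ge4$. Dani, Hayes, Moore and Russell (2016) studied
the probability of meeting by a deadline as $n\to\infty$.

The work closest to ours comes from coding theory. Call a set of
$k$-step paths a \emph{code} if two players who follow different paths
from it are certain to meet. Calderbank, Frankl, Graham, Li and Shepp
(1993) and Blokhuis (1993) studied such sets in determining the Sperner
capacity of the cyclic triangle. Using rank, eigenvalue and polynomial
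arguments, they showed that the largest codes have $2^{k+o(k)}$
members. We claim no novelty for the codes used below or for bounds on
the size of a code. However, a strategy need not be supported on a
code. By the theorem of Motzkin and Straus (1965), a bound $r$ on the
size of codes gives only $P(T>k)\ge1/(2r)$. To solve the game we must
remove this factor of $2$, and also control all the steps after the
$k$th.

In Section 2 we prove a lower bound for every even number $k$ of free
steps, and show that it is attained in the oriented game when $k\le8$.
Section 3 treats the need for an orientation, and the extent to which
\AW remains optimal for convex costs. Section 4 compares our method
with Weber's, and Section 5 lists what remains open.

\section{Optimality of the layer strategies}

Identify the oriented triangle with $\Z_3$. Let $X_t$ be the position
of player I at step $t$, measured clockwise from his starting vertex,
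and define $Y_t$ in the same way for player II. A strategy is a law for
$X=(X_0,X_1,\ldots)$ with $X_0=0$, and $Y$ is an independent copy of
$X$. In the unoriented game each player's idea of clockwise is decided
by an independent fair coin, so the available laws are those invariant
under $X\mapsto-X$.

Put $D=X-Y$. If player II starts $\sigma$ places clockwise of player I,
they are together at step $t$ exactly when $D_t=\sigma$. Here $\sigma$
is uniform on $\{1,2\}$ and independent of $D$. Let $U_t\in\{0,1,2\}$
be the number of elements of $\Z_3$ missing from $D_0,\ldots,D_t$, and
put $a_t=P(U_t=2)$ and $b_t=P(U_t=1)$. Then
\begin{equation}
P(T>t)=\tfrac12EU_t=a_t+\tfrac12b_t.\label{tail}
\end{equation}

The \emph{layer strategy} $\Ly_m$ for the oriented game uses Sperner's
middle-layer antichain. A player chooses a uniformly random $m$-element
subset $Z$ of $\{0,1,\ldots,2m\}$ and follows the path
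\[
X_t=1_Z(t)-1_Z(0),\qquad 0\le t\le 2m.
\]
He then plays \AW, treating his current vertex as his start. If the
players choose different sets $Z$ and $Z'$, then $1_Z-1_{Z'}$ takes the
values $1$ and $-1$. It also takes the value $0$, because
$|Z\cup Z'|\le2m$. So they meet by step $2m$. If they choose the same
set, they are still apart after step $2m$. Hence, whenever $g(0)=0$,
\begin{equation}
Eg\bigl((T-2m)^+\bigr)=Eg(\TA)\Big/\binom{2m+1}{m}
\qquad\text{under }\Ly_m.\label{layer}
\end{equation}
Define
\[
r_m=\tfrac16\bigl(2^{2m+1}+3^{m+1}+1\bigr),\qquad\text{so that}\quad
\{r_m\}_{m\ge0}=\{1,3,10,35,126,463,1730,\ldots\}.
\]
For $m\le4$ this equals $\binom{2m+1}{m}$.

\begin{theorem}\label{main}
Let $k=2m\ge0$, and let $g$ be a nondecreasing concave function on
$\{0,1,\ldots\}$ with $g(0)=0$. In both the oriented and the unoriented
game, every strategy satisfies
\[
Eg\bigl((T-k)^+\bigr)\ \ge\ Eg(\TA)/r_m.
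\]
In the oriented game, for $k\in\{0,2,4,6,8\}$, the strategy $\Ly_m$
attains this bound for all such $g$ simultaneously. In particular, the
optimal values in the oriented game are as follows.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|ccccc}
k&0&2&4&6&8\\\hline
\min P(T>k)&1&\frac13&\frac1{10}&\frac1{35}&\frac1{126}\\
\min E(T-k)^+&\frac52&\frac56&\frac14&\frac1{14}&\frac5{252}
\end{array}
\]
\end{theorem}

The case $k=0$ is Weber's theorem, which we do not assume. By
\eqref{aw}, the cost of \AW is $Eg(\TA)/3^m$. So \AW is also optimal
for $k=2$, while for $k=4,6,8$ its cost exceeds the oriented optimum by
the factors $\frac{10}9$, $\frac{35}{27}$ and $\frac{14}9$.

\paragraph{Proof}
Attainment follows from \eqref{layer}. The lower bound needs two
lemmas. The first concerns steps $k$ and $k+1$. The second concerns the
future of players whose paths have so far been identical.

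\subsection*{Two eigenvalue inequalities}

\begin{lemma}\label{inertia}
For every strategy and every $m\ge0$,
\[
3a_{2m}+b_{2m}\ge\frac3{r_m}\qquad\text{and}\qquad
4a_{2m+1}+b_{2m+1}\ge\frac2{r_m}.
\]
\end{lemma}

\paragraph{Proof of Lemma \ref{inertia}}
Let $\omega=e^{2\pi i/3}$, and let $(\ell,h)$ be either $(2m+1,m)$ or
$(2m+2,m+1)$. For $d\in\Z_3^\ell$ and $S\subseteq\{0,\ldots,\ell-1\}$,
write $d(S)=\sum_{t\in S}d_t$. Define
\begin{equation}
\Phi(d)=\sum_{|S|\equiv h\ (\mathrm{mod}\ 3)}(-1)^{|S|-h}\,\omega^{d(S)}
=\frac{(-1)^h}{3}\sum_{z\in\Z_3}\omega^{zh}
\prod_{t=0}^{\ell-1}\bigl(1-\omega^{d_t-z}\bigr).\label{phi}
\end{equation}
The two expressions agree, as one sees by expanding the product and
summing over $z$. The product vanishes if $z$ occurs in $d$, and
otherwise has modulus $3^{\ell/2}$. Therefore $\Phi(d)=0$ if $d$ takes
three values, and $|\Phi(d)|^2=3^{\ell-2}$ if it takes exactly two.
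Since $1-\omega^{\mp1}=\sqrt3\,e^{\pm\pi i/6}$, we also have
\[
\Phi(0)=2\cdot3^{\ell/2-1}\cos\frac{\pi(\ell-2h)}6>0.
\]
Thus $\Phi(0)^2=\kappa\,3^{\ell-2}$, where $\kappa=3$ if $\ell=2m+1$
and $\kappa=4$ if $\ell=2m+2$.

Let $p$ be the law of $(X_0,\ldots,X_{\ell-1})$. Consider the Hermitian
matrix
\[
M(x,y)=\sqrt{p_xp_y}\;\Phi(x-y),
\]
indexed by the support of $p$. Then
\[
\tr M=\Phi(0),\qquad
\tr M^2=E|\Phi(D_0,\ldots,D_{\ell-1})|^2
=3^{\ell-2}(\kappa a_{\ell-1}+b_{\ell-1}).
\]
By the first expression in \eqref{phi},
\begin{equation}
M=\sum_{|S|\equiv h\ (\mathrm{mod}\ 3)}(-1)^{|S|-h}\,v_Sv_S^*,
\qquad v_S(x)=\sqrt{p_x}\,\omega^{x(S)}.\label{M}
\end{equation}
The positive terms are those with $|S|\equiv h\pmod 6$, and their
number is
\[
n_+=\frac16\sum_{\zeta^6=1}\zeta^{-h}(1+\zeta)^\ell
=\frac16\Bigl(2^\ell+2\cdot3^{\ell/2}\cos\frac{\pi(\ell-2h)}6
+2\cos\frac{\pi(\ell-2h)}3\Bigr).
\]
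This is $r_m$ when $\ell=2m+1$ and $2r_m$ when $\ell=2m+2$. The form
$M$ is nonpositive on the orthogonal complement of these $n_+$ vectors,
so $M$ has at most $n_+$ positive eigenvalues. Their sum is at least
$\tr M>0$. By the Cauchy--Schwarz inequality,
\begin{equation}
(\tr M)^2\le n_+\tr M^2.\label{cs}
\end{equation}
This says that $\kappa a_{\ell-1}+b_{\ell-1}\ge\kappa/n_+$, as
required.\done

\subsection*{A strengthening of Weber's bound}

We need to know the price of making the first step nonuniform. The next
lemma supplies it through the term in $a_1$. It also allows slowly
increasing weights, which we shall use in Section 3.

\begin{lemma}\label{future}
Let $c_1,c_2,\ldots$ be nonnegative, with $c_{i+1}\le\frac{41}{40}c_i$
for all $i\ge1$, and put
\[
\lambda_j=\sum_{i\ge0}3^{-i}(c_{j+2i}+c_{j+2i+1}).
\]
Then every strategy satisfies
\[
\sum_{i\ge1}c_i\,EU_i\ \ge\ c_1+\lambda_1a_1+\tfrac13\lambda_2.
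\]
\end{lemma}

Note for later use that, by \eqref{aw},
\begin{equation}
2\sum_{i\ge1}c_iP(\TA>i)=c_1+\tfrac13(\lambda_1+\lambda_2).\label{awvalue}
\end{equation}

\paragraph{Proof of Lemma \ref{future}}
We may assume that the left side is finite. Then
$\sum_jc_ja_j<\infty$. The $j$th term of each series of expectations
below is $O(c_ja_j)$, so these series may be rearranged.

\medskip\noindent\emph{Choice of constants.}
Summing a geometric series gives $c_j\le\lambda_j\le3.12\,c_j$. Also
\begin{equation}
\lambda_j=c_j+c_{j+1}+\tfrac13\lambda_{j+2},\qquad
\lambda_{j+1}\le\tfrac{41}{40}\lambda_j.\label{lam}
\end{equation}
For $j\ge0$ put
\[
\mu_j=\tfrac12\lambda_{j+2},\qquad
\nu_j=\tfrac1{82}c_{j+3}+\tfrac16\lambda_{j+4},\qquad
\rho_j=\tfrac1{32}\lambda_{j+4},
\]
and let $\nu_j=\rho_j=0$ for $j<0$. We claim that, for $j\ge0$,
\begin{gather}
\mu_j-\nu_j\le c_{j+2},\qquad
\mu_j+\nu_j-\rho_j\le c_{j+2}+c_{j+3},\qquad
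2\rho_j\le c_{j+4},\label{c1}\\
2\nu_{j-1}+4\rho_{j-2}\le\mu_j.\label{c2}
\end{gather}
Indeed, $\mu_j=\frac12(c_{j+2}+c_{j+3})+\frac16\lambda_{j+4}$ and
$c_{j+2}\ge\frac{40}{41}c_{j+3}$. These give the first inequality in
\eqref{c1}. They also give the second, since
\[
\mu_j+\nu_j-c_{j+2}-c_{j+3}
\le\tfrac13\lambda_{j+4}-\tfrac{40}{41}c_{j+3}
\le\Bigl(\frac13-\frac{(40/41)^2}{3.12}\Bigr)\lambda_{j+4}\le\rho_j.
\]
The third is immediate. The left side of \eqref{c2} is at most
$(\frac1{41}+\frac{41}{120}+\frac18)\lambda_{j+2}$, and this
coefficient is less than $\frac12$.

\medskip\noindent\emph{A pointwise bound.}
Write $[s,t]$ for the indicator of $D_s=D_t$, and $I_j$ for the
indicator of $D_0=\cdots=D_j$, so that $EI_j=a_j$. Define
\begin{align*}
R_j&=[j,j+2]+[j+1,j+2],\\
N_j&=[j,j+3]+[j+1,j+3]+[j+2,j+3]-1,\\
Q_j&=[j,j+4]+[j+1,j+4]+[j+3,j+4]-1,\\
W_j&=\mu_jR_j+\nu_jN_j+\rho_jR_jQ_j.
\end{align*}
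Suppose that $I_j=1$ and $I_{j+1}=0$. Let $z$ be the element of $\Z_3$
different from $D_j$ and $D_{j+1}$. There are four cases.
\begin{itemize}
\item If $D_{j+2}=z$, then $R_j=N_j=0$, so $W_j=0$.
\item If $z$ first occurs at step $j+3$, then $(R_j,N_j,Q_j)=(1,-1,0)$,
so $W_j=\mu_j-\nu_j$.
\item If $z$ first occurs at step $j+4$, then $R_j=1$, $N_j\le1$ and
$Q_j=-1$, so $W_j\le\mu_j+\nu_j-\rho_j$.
\item Otherwise $R_j=1$ and $N_j,Q_j\le1$, so
$W_j\le\mu_j+\nu_j+\rho_j$.
\end{itemize}
By \eqref{c1}, in every case $W_j\le\sum_{i=j+2}^{j+4}c_iU_i$. The
earlier steps contribute
\[
\sum_{i=1}^{j+1}c_iU_i=2(c_1+\cdots+c_j)+c_{j+1}
=c_1+\sum_{i=1}^j(c_i+c_{i+1}).
\]
Consequently, for every sequence $D$, including the zero sequence,
\begin{equation}
\sum_{i\ge1}c_iU_i\ \ge\ c_1+\sum_{j\ge1}(c_j+c_{j+1})I_j
+\sum_{j\ge0}(I_j-I_{j+1})W_j.\label{point}
\end{equation}

\medskip\noindent\emph{Taking expectations.}
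Let $F$ be an event defined by finitely many equations $D_u=D_v$. Then
\begin{equation}
P(F,\ D_s=D_t)\ge\tfrac13P(F).\label{coll}
\end{equation}
To see this, write $F=\{\phi(X)=\phi(Y)\}$, where $\phi(X)$ lists the
corresponding differences $X_u-X_v$. The left side of \eqref{coll} is
\[
\sum_\xi\sum_{z\in\Z_3}P\bigl(\phi(X)=\xi,\ X_s-X_t=z\bigr)^2
\ \ge\ \tfrac13\sum_\xi P\bigl(\phi(X)=\xi\bigr)^2.
\]
It follows from \eqref{coll} that $E[I_jN_j]\ge0$ and
$E[I_jR_jQ_j]\ge0$. It also follows that the numbers
\[
\delta_j=E\bigl(I_j\,[j,j+2]\bigr)-\tfrac13a_j,\qquad
\varepsilon_j=E\bigl(I_j\,[j+1,j+2]\bigr)-\tfrac13a_j
\]
are nonnegative. We obtain
\[
E[I_jW_j]\ge\mu_j\bigl(\tfrac23a_j+\delta_j+\varepsilon_j\bigr).
\]
When $I_{j+1}=1$ we have $D_j=D_{j+1}$ and $R_j=2I_{j+2}$. Hence
\[
E[I_{j+1}W_j]=2\mu_ja_{j+2}+\nu_j(2\delta_{j+1}+\varepsilon_{j+1})
+2\rho_j(2\delta_{j+2}+\varepsilon_{j+2}).
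\]
Substitute these into the expectation of \eqref{point}. By \eqref{c2},
every $\delta_j$ and $\varepsilon_j$ receives a nonnegative
coefficient. The coefficient of $a_0=1$ is
$\frac23\mu_0=\frac13\lambda_2$. By \eqref{lam}, that of $a_1$ is
$c_1+c_2+\frac23\mu_1=\lambda_1$, and for $j\ge2$ that of $a_j$ is
\[
c_j+c_{j+1}+\tfrac23\mu_j-2\mu_{j-2}=\lambda_j-\lambda_j=0.
\]
This proves the lemma.\done

\subsection*{Completion of the proof of Theorem \ref{main}}

Put $c_i=g(i+1)-g(i)$ for $i\ge0$. These numbers are nonnegative and
nonincreasing, so $\lambda_2\le\lambda_1\le3c_1$. By \eqref{tail},
\[
2Eg\bigl((T-k)^+\bigr)=\sum_{i\ge0}c_i\,EU_{k+i}.
\]
The term $i=0$ equals $c_0(2a_k+b_k)$. We split the other terms
according to the value of $U_k$.

The event $U_k=2$ says that $X$ and $Y$ agree up to step $k$. Given
their common path up to that step, $(X_{k+t}-X_k)_{t\ge0}$ and
$(Y_{k+t}-Y_k)_{t\ge0}$ are independent and identically distributed,
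with difference $(D_{k+t})_{t\ge0}$. Apply Lemma \ref{future} to each
such path and sum. The event $U_k=2$ then contributes at least
\[
\bigl(c_1+\tfrac13\lambda_2\bigr)a_k+\lambda_1a_{k+1}.
\]
The event $U_k=1$ contributes at least $c_1b'$, where
\[
b'=P(U_k=U_{k+1}=1)=b_{k+1}-(a_k-a_{k+1}).
\]
Define $\theta$ by $3\theta=2c_0+c_1+\frac13(\lambda_2-\lambda_1)$.
Then $\frac23c_0\le\theta\le c_0$. Adding the contributions, and using
$c_0\ge\theta$ and $c_1\ge\frac13\lambda_1$, gives
\begin{align}
2Eg\bigl((T-k)^+\bigr)
&\ge\theta(3a_k+b_k)+\tfrac13\lambda_1(a_k+3a_{k+1}+b')\nonumber\\
&=\theta(3a_k+b_k)+\tfrac13\lambda_1(4a_{k+1}+b_{k+1}).\label{comb}
\end{align}
By Lemma \ref{inertia} and \eqref{awvalue}, this is at least
\[
\frac{3\theta+\frac23\lambda_1}{r_m}
=\frac{2c_0+c_1+\frac13(\lambda_1+\lambda_2)}{r_m}
=\frac{2Eg(\TA)}{r_m},
\]
and the theorem is proved.\done

Lemma \ref{inertia} also solves the game in which the players pay for
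their time in whole rounds of $k$ steps.

\begin{corollary}
In the oriented game, the least values of $E\lceil T/k\rceil$ for
$k=2,4,6,8$ are $\frac32$, $\frac{10}9$, $\frac{35}{34}$ and
$\frac{126}{125}$. They are attained by repeating the first $k$ steps
of $\Ly_{k/2}$ independently in each round.
\end{corollary}

\paragraph{Proof}
Let $r=r_{k/2}$, and let $w$ be the infimum of $E\lceil T/k\rceil$. The
stated strategy shows that $w\le r/(r-1)\le\frac32$. Conditioning on
the common path when $U_k=2$, as above, shows that every strategy has
\[
E\lceil T/k\rceil\ge1+\tfrac12b_k+wa_k
\ge1+w\bigl(a_k+\tfrac13b_k\bigr)\ge1+w/r.
\]
Hence $w\ge r/(r-1)$.\done

\section{Orientation and risk aversion}

Weber's theorem shows that a common clockwise is worthless to players
who minimize $ET$. This changes once four steps are free. In
particular, no unoriented strategy has $P(T>4)=\frac1{10}$.

\begin{theorem}\label{orient}
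There is a constant $\eta>0$ such that, for every $g$ as in Theorem
\ref{main}, every strategy for the unoriented game satisfies
\[
Eg\bigl((T-4)^+\bigr)\ge\tfrac1{10}Eg(\TA)+\eta\,g(1).
\]
\end{theorem}

\paragraph{Proof}
The laws of $(X_0,\ldots,X_4)$ that are invariant under negation form a
compact set, on which $3a_4+b_4$ is continuous. In \eqref{comb} we have
$\theta\ge\frac23g(1)$. So it suffices to show that no such law has
$3a_4+b_4=\frac3{10}$.

Suppose that one does. With $(\ell,h)=(5,2)$, equation \eqref{M} reads
$M=VV^*-ww^*$. Here $V$ has the ten unit vectors $v_S$ with $|S|=2$ as
its columns, and $w=v_{\{0,\ldots,4\}}$. Equality holds in \eqref{cs},
and $\tr M=9$, so $M=\frac9{10}\Pi$ for an orthogonal projection $\Pi$
of rank $10$. Since $VV^*=\frac9{10}\Pi+ww^*$ has rank at most $10$,
the vector $w$ lies in the range of $\Pi$. Thus
$VV^*w=\frac{19}{10}w$, and the other nine nonzero eigenvalues of
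$VV^*$ are $\frac9{10}$.

The $10\times10$ matrix $V^*V$ has the same nonzero eigenvalues. Its
top eigenvector is $u=V^*w$, with $\|u\|^2=\frac{19}{10}$. Hence
\[
V^*V=\tfrac9{10}I+\tfrac{10}{19}uu^*.
\]
The diagonal entries of $V^*V$ are $1$, so $|u_S|^2=\frac{19}{100}$ for
every $S$. Now $u_S=E\omega^{X(S^c)}$, which is real because $X$ and
$-X$ have the same law. So $u_S=\pm\sqrt{19}/10$. Evaluating
$Vu=\frac{19}{10}w$ at any path $x$ of positive probability gives
\[
\sum_{|S|=2}\pm\,\omega^{x(S)}=\sqrt{19}\;\omega^{x_0+\cdots+x_4}.
\]
This is impossible, since $\sqrt{19}\notin\mathbb Q(\omega)$.\done

We next ask how far the optimality of \AW itself extends to convex
costs. It survives a small amount of risk aversion, but not a large
amount.

\begin{theorem}\label{risk}
\begin{enumerate}
\item[(a)] In both games, \AW minimizes $Ef(T)$ for every nondecreasing
$f$ whose increments $c_i=f(i+1)-f(i)$ satisfy
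$c_{i+1}\le\frac{41}{40}c_i$ for $i\ge1$. This includes $E\beta^T$ for
$1<\beta\le1.025$. It also minimizes $E(T-\gamma)^+$ for
$0\le\gamma\le2$.
\item[(b)] In the oriented game, \AW does not minimize $E\beta^T$ for
any $\beta\in[1.43,\sqrt3)$, nor $ET^s$ for any $s\ge3$, nor
$E(T-\gamma)^+$ for any $\gamma>3$.
\item[(c)] In the unoriented game, the conclusions of (b) hold for
$\beta\in[1.43,\sqrt3)$, $s\ge4$ and $\gamma>5$.
\end{enumerate}
\end{theorem}

For $\beta\ge\sqrt3$, the value of $E\beta^{\TA}$ is infinite.

\paragraph{Proof}
(a) The first assertion follows from Lemma \ref{future}, equation
\eqref{awvalue} and $a_1\ge\frac13$. Theorem \ref{main} covers
$\gamma=0,1,2$, and $E(T-\gamma)^+$ is linear in $\gamma$ between
consecutive integers.

(b) We use $\Ly_2$. The two chosen sets are equal, share one element,
or are disjoint, with probabilities $\frac1{10},\frac6{10},\frac3{10}$.
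In the last two cases $1_Z-1_{Z'}$ is a uniformly random arrangement of
$(1,-1,0,0,0)$ or $(1,1,-1,-1,0)$, respectively. From \eqref{tail},
\[
P(T>1)=\tfrac{67}{100},\quad P(T>2)=\tfrac{43}{100},\quad
P(T>3)=\tfrac14,\quad P(T>4+i)=\tfrac1{10}P(\TA>i).
\]
Let $e_i=P(T>i)-P(\TA>i)$. The cost of $\Ly_2$ minus that of \AW is
\[
\Delta(f)=\sum_ic_ie_i
=\frac{c_1}{300}+\frac{29c_2}{300}+\frac{c_3}{36}
-\frac{E[f(4+\TA)-f(4)]}{90}.
\]
For $f(t)=\beta^t$, this is negative exactly when
\[
\frac1{300\beta^3}+\frac{29}{300\beta^2}+\frac1{36\beta}
<\frac{3+2\beta}{90(3-\beta^2)}.
\]
The left side decreases with $\beta$ and the right side increases. At
$\beta=1.43$ they lie below and above $0.068$, respectively.

For $f(t)=(t-\gamma)^+$ we get $\Delta=(3-\gamma)/36$ when
$3\le\gamma\le4$. When $\gamma>4$, only the negative term remains.

The first four moments of $\TA$ are $\frac52$, $\frac{19}2$, $52$ and
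$\frac{757}2$. Hence $\Delta(t^3)=(2599-2860)/900<0$. For $s>3$, the
ratio of the $i$th increment of $t^s$ to that of $t^3$ increases with
$i$. Since $e_i\ge0$ for $i\le3$ and $e_i<0$ for $i\ge4$, it follows
that $\Delta(t^s)<0$ too.

(c) Begin with one block of \AW. If the players have not met, then
either both waited, or both toured in the same direction. The latter
event has probability $\frac29$. A player who waited continues with
\AW. A player who toured calls the direction of his tour clockwise and
starts $\Ly_2$. The cost of this unoriented strategy minus that of \AW
is $\frac29\Delta\bigl(f(2+\cdot)\bigr)$. The claims about $\beta$ and
$\gamma$ therefore follow from (b). Also
\[
\Delta\bigl((2+t)^4\bigr)=\frac{175}{300}+\frac{29\cdot369}{300}
+\frac{671}{36}-\frac{11677}{180}<0,
\]
and larger $s$ are handled as before.\done

\section{On the method of proof}

Lemma \ref{future} is a reworking of Weber's idea. His proof replaces
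the cost matrix by an entrywise smaller matrix that is positive
semidefinite, and his recursion looks only a few steps beyond the first
one at which the paths differ. Here \eqref{point} plays the part of the
entrywise bound, and \eqref{coll} that of semidefiniteness. The term
$\rho_jR_jQ_j$ looks one step further, and provides the room for
increasing weights.

Lemma \ref{inertia} is of a different kind. Products like the one in
\eqref{phi} underlie the bounds on codes of Calderbank et al.\ (1993)
and Blokhuis (1993). Counting positive eigenvalues is the inertia
method of Cvetkovi\'c (1971), and \eqref{cs} is a standard trace
inequality. What makes these tools exact for rendezvous is the modulus
of $\Phi$. For odd $\ell$, a pair of paths with $U_k=1$ contributes to
$\tr M^2$ only one third as much as an identical pair, whereas the game
charges it one half as much. For even $\ell$ the ratio is one quarter,
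which is just what is needed to match the term $\lambda_1a_1$ of Lemma
\ref{future}.

Some such new ingredient is necessary. Let $A$ be the symmetric
$81\times81$ matrix for which $P(T>4)=p^\top Ap$. We show that every
positive semidefinite $H$ with $H\le A$ entrywise has
\begin{equation}
\min_p\,p^\top Hp\le\tfrac1{11},\label{gap}
\end{equation}
where $p$ ranges over probability vectors. So Weber's relaxation cannot
prove the bound $\frac1{10}$.

Let $d\in\Z_3^5$ be zero with probability $\frac1{11}$, a random
arrangement of $(1,2,0,0,0)$ with probability $\frac{20}{33}$, and a
random arrangement of $(1,1,2,2,0)$ with probability $\frac{10}{33}$.
Let $q$ be the law of $(d_t-d_0)_{1\le t\le4}$. Its Fourier
coefficients are
$E\omega^{\alpha\cdot d}=\frac12\bigl(3P(\alpha\cdot d=0)-1\bigr)$,
where $\alpha\in\Z_3^5$ has sum zero. Up to order and sign there are
four nonzero $\alpha$, and counting gives the following table.
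\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{l|cccc}
\alpha&12000&11100&11220&11112\\\hline
P(\alpha\cdot d=0\mid d\text{ of type }12000)
&\frac3{10}&\frac25&\frac15&\frac35\\
P(\alpha\cdot d=0\mid d\text{ of type }11220)
&\frac15&\frac25&\frac25&\frac15\\
E\omega^{\alpha\cdot d}&0&\frac2{11}&0&\frac3{11}
\end{array}
\]
So the matrix $G(x,y)=q(x-y)/81$ is nonnegative and positive
semidefinite. Moreover $G-pp^\top$ is positive semidefinite when $p$ is
uniform. For this $p$,
\[
p^\top Hp\le\tr(HG)\le\tr(AG)=\tfrac1{11},
\]
which proves \eqref{gap}.

\section{Open problems}

\begin{enumerate}
\item Is $\Ly_m$ optimal in the oriented game for every even $k=2m$?
Theorem \ref{main} shows that it is within a factor $463/462$ of
optimal for $k=10$, and $1730/1716$ for $k=12$. In general the factor
is $O(\sqrt k)$. The gap arises because Lemma \ref{inertia} counts all
the layers congruent to $m$ modulo $6$, while $\Ly_m$ uses only one.

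\item We have not solved the game for odd $k\ge3$. The case $k=3$ is
especially attractive, because \AW and $\Ly_2$ both give
$E(T-3)^+=\frac12$. If this is the minimum, then $\gamma=3$ is the
exact threshold in Theorem \ref{risk} for the oriented game.

\item Theorem \ref{risk} leaves open the range $1.025<\beta<1.43$. It
also leaves open whether \AW minimizes $ET^2$. In the oriented game
this is the only positive integer moment still undecided.

\item In the unoriented game the least value of $P(T>4)$ lies in
$(\frac1{10},\frac19]$. Is \AW optimal there?
\end{enumerate}

\subsection*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item S. Alpern (1976). Hide and seek games. Seminar, Institut f\"ur
H\"ohere Studien, Vienna.
\item E. J. Anderson and R. R. Weber (1990). The rendezvous problem on
discrete locations. \emph{J. Appl. Probab.} 27, 839--851.
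\item A. Blokhuis (1993). On the Sperner capacity of the cyclic
triangle. \emph{J. Algebraic Combin.} 2, 123--124.
\item A. R. Calderbank, P. Frankl, R. L. Graham, W.-C. W. Li and L. A.
Shepp (1993). The Sperner capacity of linear and nonlinear codes for
the cyclic triangle. \emph{J. Algebraic Combin.} 2, 31--48.
\item J. Cembrano, F. Fischer and M. Klimm (2026). Faster symmetric
rendezvous I: finitely many locations. arXiv:2604.02058.
\item D. M. Cvetkovi\'c (1971). \emph{Graphs and their spectra}.
Thesis, University of Belgrade.
\item V. Dani, T. P. Hayes, C. Moore and A. Russell (2016). Codes,
lower bounds, and phase transitions in the symmetric rendezvous
problem. arXiv:1609.01582.
\item J. Fan (2009). \emph{Symmetric Rendezvous Problem with
Overlooking}. PhD thesis, University of Cambridge.
\item T. S. Motzkin and E. G. Straus (1965). Maxima for graphs and a
new proof of a theorem of Tur\'an. \emph{Canad. J. Math.} 17, 533--540.
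\item R. R. Weber (2009). The Anderson--Weber strategy is not optimal
for symmetric rendezvous search on $K_4$. arXiv:0912.0670.
\item R. R. Weber (2012). Optimal symmetric rendezvous search on three
locations. \emph{Math. Oper. Res.} 37, 111--122. We refer to the
preprint version, The optimal strategy for symmetric rendezvous search
on $K_3$, arXiv:0906.5447.
\end{list}

\end{document}
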